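# Matching k Specialists for the Price of √k: Optimal Adaptive Data Mixing for Multi-Task Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to align a single model to $k$ tasks is to train a specialist on each task and then steer the data mixture toward the tasks on which the generalist trails its specialist. The specialists consume $k$ single-task training sets. We determine how much data is really needed. Consider DPO with log-linear policies of norm $B$, bounded rewards and arbitrary feature distributions in any dimension. Learning one task to excess loss $\epsilon$ takes order $N=B^2/\epsilon^2$ examples. Suppose some model has excess loss at most $\eta\ll\epsilon$ on all tasks. We prove that reaching excess loss $\epsilon$ on every task takes

$$\tilde\Theta\Big((1+\epsilon\sqrt k+\eta k)\,N+k\big(N^{2/3}+\sqrt{N/\epsilon}\big)\Big)$$

examples. For exactly compatible tasks, fixed accuracy and $k\le N^{2/3}$, matching $k$ specialists therefore costs as much data as training $\sqrt k$ of them. The upper bound is attained in polynomial time without training any specialist. The lower bound holds for every adaptive mixing strategy.

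## 1 Introduction

Language models are aligned on many tasks at once, and the result depends on how much data each task receives. The loss alone is a poor guide to this allocation. A high loss may mean that the model has much to learn, or only that the preferences are noisy. Mixing methods therefore use the *excess loss*, the gap between the current loss and the best attainable one.

AutoMixAlign (AMA; Corrado et al., 2025) measures this gap by training a specialist for each task. It then trains a generalist to match all the specialists, on the premise that an expressive model can do so. Its authors list the cost of the specialists as their first limitation. The same cost appears in the best guarantee we know for minimax excess risk, which runs one learner per task (L. Zhang et al., 2024). If the best attainable losses were known, the number of tasks would enter the cost only additively (Haghtalab et al., 2022). This leads to our question: *how much data does it take to match every specialist when their losses are unknown?*

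We answer it, up to logarithmic factors, for log-linear DPO. The answer is neither additive nor multiplicative in $k$. Our algorithm, Pool–Certify–Distill (PCD), trains on pooled data and then certifies the tasks on which the result is already good. The certificate needs a predictor far more accurate than any that the pooled budget can learn. We show that such a predictor can be realized as the *mean* of a cheap random predictor, and that access to this mean through random draws is enough.

Our contributions are as follows.

1. We characterize the sample complexity of matching all specialists, jointly in the number of tasks, model norm, accuracy and conflict between tasks.
2. We give a polynomial-time algorithm attaining it. Its main component is a dimension-free logistic predictor with squared bias $\tilde O(B^2/M)$ from $\tilde O(M)$ examples, although the best possible squared error is of order $B/\sqrt M$.
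3. We prove matching lower bounds. They show that the factor $\sqrt k$ is unavoidable, and that the full price of $k$ specialists returns, up to logarithms, when the conflict and the accuracy are both constant.

## 2 The Setup

A log-linear policy has the form $\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\exp(\theta\cdot\varphi(s,a)/\beta)$. A comparison of responses $a_1,a_0$ to a prompt $s$ is summarized by $x=\varphi(s,a_1)-\varphi(s,a_0)\in\mathbb R^p$ and a label $y\in\{0,1\}$ naming the preferred response. The DPO loss (Rafailov et al., 2023) is then

$$\mathcal L(\theta;x,y)=\log(1+e^{\theta\cdot x})-y\,\theta\cdot x .$$

Task $i\in[k]$ is an unknown distribution $\mathcal D_i$ over $(x,y)$ with $\|x\|\le1$. Let $f_i(x)=\mathcal D_i(y=1\mid x)$, and let $\sigma$ be the sigmoid. The excess loss is

$$\mathcal E_i(\theta)=\mathbb E_i\,\mathrm{kl}\big(f_i(x),\sigma(\theta\cdot x)\big),$$

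where $\mathrm{kl}$ is the binary relative entropy. This is the expected loss of $\theta$ minus that of the best predictor. Thus $\mathcal E_i(\theta)\le\epsilon$ puts $\theta$ within $\epsilon$ of every possible specialist for task $i$.

Fix a reward bound $R\ge1$.

**Definition 2.1.** The tasks are *$\eta$-compatible* if there is a $\theta^*$ with $\|\theta^*\|\le B$ such that, for every $i$, $|\theta^*\cdot x|\le R$ almost surely under $\mathcal D_i$ and $\mathcal E_i(\theta^*)\le\eta$.

When the specialists are Bayes optimal, this is the feasibility premise of AMA with slack $\eta$. The slack covers both disagreement between tasks and misspecification.

A learner knows $k,B,R,\epsilon,\eta$. It repeatedly chooses a task, based on everything it has seen, and receives a fresh example from that task. It succeeds if its output satisfies $\max_i\mathcal E_i(\theta)\le\epsilon$. Let $T^*$ be the smallest budget with which some learner succeeds with probability at least $2/3$ on every $\eta$-compatible instance, in every dimension $p$.

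**Notation.** We write $N=B^2/\epsilon^2$, $z^*(x)=\theta^*\cdot x$ and $f^*=\sigma(z^*)$. The norms of $L_2(\mathcal D_i)$ and $L_2(P)$ are $\|\cdot\|_i$ and $\|\cdot\|_P$. For a matrix $A$, $\|v\|_A^2=v^\top Av$. Positive constants $c,C$ depend only on $R$ and may change from line to line. Tildes hide such constants and powers of $\log(kN)$.

## 3 Pool–Certify–Distill (PCD)

We first motivate the certificate, then give the algorithm and its guarantees. All proofs are in Appendix A.

### 3.1 Deriving the Certificate

Training on a uniform mixture $P$ of tasks with $\tilde O(N)$ examples gives a model $\hat\theta$ that is good on most of them. The difficulty is to find out which ones.

Let $\hat f=\sigma(\hat\theta\cdot x)$ and $\Delta=\theta^*-\hat\theta$. By convexity, for any function $g$,

$$\mathcal E_i(\hat\theta)-\mathcal E_i(\theta^*)\le\mathbb E_i[(f_i-g)x]\cdot\Delta+\mathbb E_i[(g-\hat f)\,\Delta\cdot x].$$

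So $g$ certifies $\hat\theta$ on task $i$ if it is close to $\hat f$ and its residual is nearly uncorrelated with $x$.

To quantify this, fix a tolerance $t\le\epsilon$ and put $\tau=1/(tN)$. Let $G=\{x:|\hat\theta\cdot x|\le R+1\}$ and $\Sigma_i=\mathbb E_i[1_Gxx^\top]$. Let $W_i$ be the empirical version of $(\Sigma_i+\tau I)^{-1}$. The *score* of task $i$ is

$$S_i=\frac{\|u_i\|^2}{t}+\frac{\|g-\hat f\|_i^2}{\epsilon}+\frac{\mathcal D_i(G^c)}{\epsilon},\qquad u_i=W_i^{1/2}\,\mathbb E_i[1_G(f_i-g)x]. \tag{1}$$

A bounded score will certify task $i$. Computing $W_i$ takes about $tN$ examples, so a small tolerance makes the test cheap. However, tasks are only guaranteed to pass if $\|g-f^*\|_P^2\lesssim t$, and learning such a $g$ takes $B^2/t^2$ examples. Balancing $B^2/t^2$ against $ktN$ gives a cost that grows as $k^{2/3}$.

We can do better because (1) is quadratic in $g$. Two independent random functions with mean $g$ give an unbiased estimate of the score, even if each is far from $g$.

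**Definition 3.1.** An *$M$-probe* for $P$ is a randomized procedure whose calls return independent copies of a function $\tilde g$, with mean $g=\mathbb E\tilde g$, such that

- **(P1)** $\|g-f^*\|_P^2\le C(\log M)^3(\eta+B^2/M)$;
- **(P2)** $\mathbb E\,\tilde g(x)^2\le C$ for every $x$;
- **(P3)** $\mathrm{Var}\langle\tilde g,\phi\rangle_P\le C\|\phi\|_P^2/M$ for every $\phi\in L_2(P)$.

We will build a probe from $\tilde O(M)$ examples. The balance then becomes $B^2/t+ktN$, which is of order $\epsilon\sqrt kN$ at $t=\epsilon/\sqrt k$.

To estimate the score, take two calls $\tilde g,\tilde g'$ and three fresh batches of $n$ examples from $\mathcal D_i$. On the first batch, compute

$$U=\frac1n\sum_{l=1}^nW_i^{1/2}1_G(x_l)\big(y_l-\tilde g(x_l)\big)x_l .$$

Compute $U'$ in the same way from $\tilde g'$ and the second batch. On the third batch, set

$$\hat S_i=\frac{U\cdot U'}{t}+\frac1{\epsilon n}\sum_{l=1}^n\Big[(\tilde g-\hat f)(x_l)\,(\tilde g'-\hat f)(x_l)+1_{G^c}(x_l)\Big]. \tag{2}$$

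### 3.2 The Algorithm

Let $\Lambda=\lceil C_0\log(kN)\rceil$ for a large constant $C_0=C_0(R)$, and set

$$t=\min\Big\{\epsilon,\ \max\Big\{\frac{\epsilon}{\sqrt k},\ \Lambda^4\eta,\ N^{-1/3}\Big\}\Big\},$$

$$n=\Big\lceil\Lambda\big(tN+\sqrt{N/t}\big)\Big\rceil,\qquad M=\Big\lceil kn+\frac{\Lambda^4B^2}{t}\Big\rceil. \tag{3}$$

Every run of SGD below starts at $0$ and is projected onto the ball of radius $B$. The Huber function is $\mathrm{hub}(u)=u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise.

**Algorithm 1 (PCD).** Initially all tasks are active. Repeat Steps 1–3 until no task is active. If tasks remain after $\lfloor\log_2k\rfloor+1$ rounds, output $0$. Otherwise go to Step 4.

1. **Pool.** Let $P$ be the uniform mixture of the active tasks. Let $\hat\theta$ be the average iterate of SGD on $\lceil\Lambda^3N\rceil$ examples from $P$.
2. **Probe.** If $t<\epsilon$, build an $M$-probe for $P$. If $t=\epsilon$, let every call return $\hat f$. Make $\Lambda$ pairs of calls, shared by all tasks.
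3. **Certify.** For each active $i$, compute $W_i$ from $\lceil\Lambda/\tau\rceil$ examples, and compute $\hat S_i$ for each pair of calls. If the median is at most $2$, deactivate $i$ and store the function $z_i(x)$ obtained by clipping $\hat\theta\cdot x$ to $[-R,R]$.
4. **Distill.** Let $H=B+R$ and $T_0=\lceil H\log(2k)/\epsilon\rceil$. Start one run of SGD with step size $1/2$. For $j=1,\dots,T_0$:
   - Set $q_j(i)\propto\exp\big(\sum_{j'<j}\zeta_{j',i}/H\big)$.
   - Take $\lceil B\rceil$ steps on $\mathrm{hub}(\theta\cdot x-z_i(x))$, each with a fresh $i\sim q_j$ and $x\sim\mathcal D_i$. Let $\bar\theta_j$ be the average of the points at which these gradients were evaluated.
   - For every $i$, draw $x\sim\mathcal D_i$ and set $\zeta_{j,i}=\mathrm{hub}(\bar\theta_j\cdot x-z_i(x))$.

   Output the average $\bar\theta$ of the $\bar\theta_j$.

Step 4 is a resampling game like AMA-S. The $k$ specialists are replaced by at most $\log_2k+1$ pooled models.

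### 3.3 Theoretical Analysis

**Theorem 3.2.** *For every $R\ge1$ there is $c_0>0$ such that, for all $k\ge1$, $B\ge100$, $0<\epsilon\le c_0$ and $0\le\eta\le c_0\epsilon$,*

$$T^*=\tilde\Theta\Big((1+\epsilon\sqrt k+\eta k)\,N+k\big(N^{2/3}+\sqrt{N/\epsilon}\big)\Big).$$

*The upper bound is attained by PCD, run with a constant multiple of $\epsilon$, in time polynomial in $k,N,p$. The lower bound loses at most a factor $O(\log^2B)$. It holds even if every task has a Bayes-optimal specialist of norm at most $B$ and the learner may output an arbitrary predictor.*

The saving depends on adaptive sampling.

**Proposition 3.3.** *Under the same conditions, a learner whose choice of tasks does not depend on the observed examples needs $\Omega(kN)$ examples, even when $\eta=0$.*

This covers fixed mixtures, loss reweighting over a fixed mixture as in AMA-R, and any way of merging specialists trained on fixed budgets. For fixed $\epsilon$, the costs compare as follows.

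| Strategy | Examples |
|---|---|
| Any data-independent allocation | $\Omega(kN)$ |
| Specialists, then minimax training (L. Zhang et al., 2024) | $\tilde O(kN)$ |
| PCD, and the best possible learner | $\tilde\Theta(\sqrt kN+\eta kN+kN^{2/3})$ |

The lower bound also explains the square root. A norm budget of $B^2$ lets every task carry a decoy signal on $B^2/k$ comparisons. If these occur about $\sqrt k$ times more often than ordinary comparisons, their repeats can imitate a real signal spread over $B^2$ comparisons. Telling the two apart takes about $B^2/\sqrt k$ examples. This cost must be paid on a constant fraction of the $k$ tasks, since any one of them could hold the real signal.

## 4 Related Work

**Data Mixing and Excess Loss.** Group DRO (Sagawa et al., 2020) minimizes the worst task loss. DoReMi (Xie et al., 2023), ExcessMTL (He et al., 2024) and AMA subtract an estimate of the attainable loss. The convergence analysis of AMA treats the specialists as given. Agarwal and Zhang (2022) and L. Zhang et al. (2024) analyze minimax excess risk by solving each task's own problem. Their guarantees need no compatibility, and they do not benefit from it. Wu et al. (2026) study minimax rates for regression on mixtures with prescribed sample sizes and a single test distribution.

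**Multi-Distribution Learning.** For the worst task *loss*, the cost is additive in $k$ and the model complexity (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Z. Zhang et al., 2024). Our halving loop is that of Blum et al. The closest result is by Hanashiro, Shetty and Jaillet (2026). For classification in VC dimension $d$ under Massart noise, they prove that matching every task's unknown Bayes error needs $\Omega(k\sqrt d/\epsilon)$ examples, by hiding one hard task among null tasks. We use the same hiding argument, and our term $k\sqrt{N/\epsilon}$ is the analogue of their bound. Their algorithms address known noise bounds or the minimax benchmark. To our knowledge, the $\sqrt k$ law is new in both directions.

**Distribution Testing.** For one-hot features, our certificate resembles a closeness test between the two label classes. The per-task terms $N^{2/3}+\sqrt{N/\epsilon}$ correspond to the rate of Chan et al. (2014), and our instances for these terms adapt theirs and those of Diakonikolas and Kane (2016). The term $\eta kN$ parallels the cost of tolerant testing (Canonne et al., 2022). Our decoys use the moment-matching method (Wu and Yang, 2016). Kong and Valiant (2018) showed that the best linear loss on a single task can be estimated with less data than learning requires.

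**Bias Reduction.** Multiplying independent undersmoothed estimates is a known device in semiparametric statistics (Newey and Robins, 2018). Asi et al. (2021) give nearly unbiased estimators of strongly convex minimizers and bound their total variance. We need the much smaller bound (P3) in each direction. Our combination of scales follows Lepski (1991), and our analysis of SGD in the distillation step follows Srebro et al. (2010).

## 5 Conclusion

A generalist can match $k$ specialists without training them. For compatible tasks and a high-capacity log-linear model, the optimal price at fixed accuracy is the data of about $\sqrt k$ specialists. Conflict of size $\eta$ adds the data of about $\eta k$ more. The gain comes from using pooled data to *verify* performance on each task, as well as to learn.

## 6 Limitations

**Model class.** The theorem concerns log-linear policies, fresh examples and the DPO loss. It does not cover feature learning or downstream benchmark scores.

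**Assumptions.** Compatibility is measured against the Bayes loss, and a bound $\eta\le c_0\epsilon$ must be known. The constants depend exponentially on $R$.

**Practicality.** We have not optimized the logarithmic factors or run experiments.

# Appendix A: Theory

The constants $c,C$ do not depend on $C_0$ or $c_0$, which are chosen last. Put $\kappa=\sigma'(3R+2)<1/100$. We use $0<\sigma'\le1/4$ and $|\sigma''|\le1/10$.

Pinsker's inequality gives $\|f_i-\sigma(\theta\cdot x)\|_i^2\le\mathcal E_i(\theta)/2$. For a mixture $P$ of tasks, let $f_P(x)=P(y=1\mid x)$. Jensen's inequality then gives $\|f_P-f^*\|_P^2\le\eta$.

## A.1 Lemmas

**Lemma A.1 (Nemirovski et al., 2009).** *For a convex $1$-Lipschitz loss on the ball of radius $B$ and $\delta\le1/2$, averaged projected SGD with $m$ examples and step size $B/\sqrt m$ has population loss within $CB\sqrt{\log(1/\delta)/m}$ of the minimum over the ball, with probability at least $1-\delta$.*

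For a distribution $P$, a set $G$ and $\mu>0$, let $A=\mathbb E_P[1_Gxx^\top]+\mu I$. Testing against vectors and applying Cauchy–Schwarz shows that, for every function $\phi$,

$$\|\mathbb E_P[1_G\phi\,x]\|_{A^{-1}}\le\|1_G\phi\|_P. \tag{4}$$

A *preconditioner* for $A$ is the inverse $K$ of the empirical version of $A$, computed from $\lceil\Lambda/\mu\rceil$ fresh examples. It is *accurate* if $\|A^{1/2}KA^{1/2}-I\|\le\kappa/4$.

**Lemma A.2.** *A preconditioner is accurate with probability at least $1-8(1+1/\mu)e^{-c\Lambda}$. If it is accurate and $\frac\kappa2A\preceq A'\preceq A$, then*

$$\|A^{1/2}(I-KA')A^{-1/2}\|\le1-\kappa/4. \tag{5}$$

*Proof.* We use the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). For independent centered symmetric matrices with $\|X_l\|\le L$ and $\sum_l\mathbb EX_l^2\preceq V$, and for $u\ge\|V\|^{1/2}+L/3$, its two-sided form is

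$$\Pr\Big(\Big\|\sum_lX_l\Big\|\ge u\Big)\le\frac{8\,\mathrm{tr}V}{\|V\|}\exp\Big(\frac{-u^2/2}{\|V\|+Lu/3}\Big).$$

Let $m=\lceil\Lambda/\mu\rceil$, $v_l=1_G(x_l)A^{-1/2}x_l$ and $\Gamma=\mathbb Ev_lv_l^\top$. Then $\|v_l\|^2\le1/\mu$, $\Gamma\preceq I$ and $\mathrm{tr}\,\Gamma\le1/\mu$. Take $X_l=(v_lv_l^\top-\Gamma)/m$, $L=1/(\mu m)$, $u=\kappa/8$ and $V=(\Gamma+ee^\top)/(\mu m)$ for any unit vector $e$. With the stated probability, $\|A^{-1/2}K^{-1}A^{-1/2}-I\|\le\kappa/8$, which implies accuracy.

For (5), put $\bar K=A^{1/2}KA^{1/2}$ and $\bar A=A^{-1/2}A'A^{-1/2}$. Then

$$\|I-\bar K\bar A\|\le\|I-\bar A\|+\|I-\bar K\|\,\|\bar A\|\le1-\kappa/2+\kappa/4.\qquad\blacksquare$$

Suppose we can draw independent copies of a random vector $\tilde\theta$ with mean $\theta$, and that $\mathrm{Var}(\tilde\theta\cdot x)\le\gamma^2/4$ whenever $\|x\|\le1$. A *guide* is the function $\hat z(x)$ given by the median of $\tilde\theta\cdot x$ over $\Lambda$ stored copies. By the inequalities of Chebyshev and Hoeffding, for each $x$,

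$$\Pr\big(|\hat z(x)-\theta\cdot x|>\gamma\big)\le e^{-\Lambda/8}. \tag{6}$$

**The idealized run.** We analyze a run of PCD with two modifications. Every inaccurate preconditioner, including any $W_i$, is replaced by the exact inverse. Every guide is projected pointwise onto $[\theta\cdot x-\gamma,\theta\cdot x+\gamma]$.

PCD evaluates a guide only at examples drawn after that guide was built. If the actual and idealized runs use the same examples, they therefore agree until a preconditioner is inaccurate or a later example falls where a guide was modified.

By (6) and Fubini's theorem, the set on which a given guide is modified has expected mass at most $ke^{-\Lambda/8}$ under $\sum_i\mathcal D_i$. The numbers of examples, guides and preconditioners, and all values of $1/\mu$, are at most $\bar T=(kN\Lambda)^C$. So the two runs differ with probability at most

$$8\bar T(1+\bar T)e^{-c\Lambda}+k\bar T^2e^{-\Lambda/8}\le0.01$$

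for large $C_0$. Sections A.2 and A.3 concern the idealized run.

## A.2 Constructing the Probe

We use an iteration that is affine in its random iterate, so that its mean follows an exact recursion. To make it affine, we replace $\sigma$ by a tangent line. The resulting squared bias depends on the *fourth* power of the error in the point of tangency. The next lemma carries this out at one scale.

**Lemma A.3.** *Let $P$ be a mixture of tasks, let $0<\gamma\le\kappa$, and let $a$ be a given real function of $x$. Put*

$$\psi=\mathbb E_P\min\{|a-z^*|,4\gamma\}^4,\qquad\omega=\psi+\eta+\frac{B^2}{M\gamma^2}.$$

*From $\tilde O(M)$ examples one can construct a function $\hat z$ and a procedure that uses $\tilde O(M)$ fresh examples per call. The procedure satisfies (P2) and (P3), and*

$$\|g-f^*\|_P^2\le C\omega\log M,\qquad P\big(|\hat z-z^*|>2\gamma\big)\le\frac{C\omega\log M}{\gamma^2}. \tag{7}$$

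*Proof.* Set $V=12/\kappa$, $\mu=4V/(M\gamma^2)$ and $J=\lceil(4/\kappa)\log M\rceil$. Then $\mu\ge1/M$, $\omega\ge1/M$ and $\mu B^2\le C\omega$.

**Step 1: One block.** Given a starting set $G_0$, we construct sets $G_0\supseteq\dots\supseteq G_J$, guides $\hat z_j$, and procedures for drawing random vectors $\tilde\theta_j$. Means and covariances refer to a fresh draw, with all previously constructed objects held fixed. Write

$$\theta_j=\mathbb E\tilde\theta_j,\qquad A_j=\mathbb E_P[1_{G_j}xx^\top]+\mu I .$$

Start with $\tilde\theta_0=0$ and $\hat z_0=0$. At stage $j$, let $a_j(x)$ be the projection of $a(x)$ onto $[\hat z_j(x)-\gamma,\hat z_j(x)+\gamma]$, and define the tangent

$$\sigma_j(x,u)=\sigma(a_j(x))+\sigma'(a_j(x))\,(u-a_j(x)).$$

Build a preconditioner $K_j$ for $A_j$. To draw $\tilde\theta_{j+1}$, draw a fresh $\tilde\theta_j$ and $M$ fresh examples, and return

$$\tilde\theta_{j+1}=\tilde\theta_j+K_j\Big(\frac1M\sum_{l=1}^M1_{G_j}(x_l)\big(y_l-\sigma_j(x_l,\tilde\theta_j\cdot x_l)\big)x_l-\mu\tilde\theta_j\Big). \tag{8}$$

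Build a guide $\hat z_{j+1}$ for $\tilde\theta_{j+1}$, and set $G_{j+1}=G_j\cap\{|\hat z_{j+1}|\le3R+1\}$. Step 2 verifies the variance condition that the guides require.

The interval defining $a_j$ has length $2\gamma$ and contains $\theta_j\cdot x$. Hence

$$|a_j-\theta_j\cdot x|\le\min\{2\gamma,\ |a-\theta_j\cdot x|\}. \tag{9}$$

On $G_j$, both $|a_j|$ and $|\theta_j\cdot x|$ are at most $3R+2$.

**Step 2: The covariance.** We show by induction that

$$\mathrm{Cov}(\tilde\theta_j)\preceq\frac VMA_j^{-1}. \tag{10}$$

This implies $\mathrm{Var}(\tilde\theta_j\cdot x)\le V/(M\mu)=\gamma^2/4$. The case $j=0$ is trivial.

Assume (10) at stage $j$. By (9), $\sigma_j(x,\tilde\theta_j\cdot x)$ has mean in $[-\gamma/2,1+\gamma/2]$. Its variance is at most $\gamma^2/64$. So for every fixed $(x,y)$,

$$\mathbb E\big(y-\sigma_j(x,\tilde\theta_j\cdot x)\big)^2\le2. \tag{11}$$

The conditional mean of (8) given $\tilde\theta_j$ is affine, with linear part $I-K_jA'$, where $A'=\mathbb E_P[1_{G_j}\sigma'(a_j)xx^\top]+\mu I$. Since $\kappa A_j\preceq A'\preceq A_j$, (5) applies. By (11), the expected conditional covariance is at most $2K_jA_jK_j/M$. The law of total covariance gives

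$$\big\|A_j^{1/2}\,\mathrm{Cov}(\tilde\theta_{j+1})\,A_j^{1/2}\big\|\le\Big(1-\frac\kappa4\Big)\frac VM+\frac3M=\frac VM .$$

Since $A_{j+1}\preceq A_j$, (10) follows at stage $j+1$.

**Step 3: The mean.** Let $\Delta_j=\theta_j-\theta^*$ and $b=\min\{2\gamma,|a-z^*|\}$. By (9), $|a_j-\theta_j\cdot x|\le b+\min\{2\gamma,|\Delta_j\cdot x|\}$. Taylor's theorem gives

$$|\sigma(\theta_j\cdot x)-\sigma_j(x,\theta_j\cdot x)|\le\tfrac1{20}(a_j-\theta_j\cdot x)^2\le b^2+\tfrac\gamma5|\Delta_j\cdot x| .$$

On $G_j$, the slope of $\sigma$ between $z^*$ and $\theta_j\cdot x$ lies in $[\kappa,1/4]$ almost surely. As $\gamma\le\kappa$, we can write, on $G_j$,

$$f^*-\sigma_j(x,\theta_j\cdot x)=-v_j(x)\,\Delta_j\cdot x+r_j(x),\qquad v_j\in[\kappa/2,1],\quad|r_j|\le b^2. \tag{12}$$

Note that $\mathbb E_Pb^4\le\psi$. Put $A''=\mathbb E_P[1_{G_j}v_jxx^\top]+\mu I$. Taking expectations in (8),

$$\Delta_{j+1}=(I-K_jA'')\Delta_j+K_j\Big(\mathbb E_P[1_{G_j}(r_j+f_P-f^*)x]-\mu\theta^*\Big).$$

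By (4) and the accuracy of $K_j$, the last term has $A_j$-norm at most $2(\sqrt\psi+\sqrt\eta+\sqrt\mu B)\le C\sqrt\omega$. By (5) and convexity of the square,

$$\|\Delta_{j+1}\|_{A_j}^2\le(1-\kappa/4)\|\Delta_j\|_{A_j}^2+C\omega .$$

On $G_j\setminus G_{j+1}$ we have $|\theta_{j+1}\cdot x|\ge3R$, and so $|\Delta_{j+1}\cdot x|\ge2R$. Therefore

$$\|\Delta_{j+1}\|_{A_{j+1}}^2+4R^2P(G_j\setminus G_{j+1})\le(1-\kappa/4)\|\Delta_j\|_{A_j}^2+C\omega. \tag{13}$$

Initially $\|\Delta_0\|_{A_0}^2\le R^2P(G_0)+C\omega$. Iterating (13), with $(1-\kappa/4)^J\le1/M$, gives the first bound below. Summing (13) over $j$ gives the second:

$$\|\Delta_J\|_{A_J}^2\le C\omega,\qquad P(G_0\setminus G_J)\le\tfrac14P(G_0)+CJ\omega. \tag{14}$$

**Step 4: Covering the space.** Run $J$ blocks. The first starts from the whole unit ball. Each later block starts from the set $G_0\setminus G_J$ discarded by its predecessor. The final sets $G_J$ of the blocks are disjoint. By (14), the set they leave uncovered has mass at most $4^{-J}+CJ\omega\le CJ\omega$.

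On the final set of each block, define $\hat z=\hat z_J$ and $\tilde g(x)=\sigma_J(x,\tilde\theta_J\cdot x)$, with independent draws for different blocks. On the uncovered set, put $\hat z=0$ and $\tilde g=1/2$.

Property (P2) follows from (11) with $y=0$. By (10) and (4), a block contributes at most

$$\frac VM\big\|\mathbb E_P[1_{G_J}\sigma'(a_J)\phi\,x]\big\|_{A_J^{-1}}^2\le\frac VM\|1_{G_J}\phi\|_P^2$$

to $\mathrm{Var}\langle\tilde g,\phi\rangle_P$. Summing over the disjoint sets gives (P3).

On a final set, (12) gives $|g-f^*|\le|\Delta_J\cdot x|+b^2$. There, $|\hat z-z^*|>2\gamma$ implies $|\Delta_J\cdot x|>\gamma$. Both parts of (7) now follow from (14), using Markov's inequality for the second and adding the uncovered mass.

A call uses $J^2M$ examples, and the construction uses $O(J^3\Lambda M)$. ∎

We now obtain accurate points of tangency by working from fine scales to coarse ones.

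**Lemma A.4.** *An $M$-probe for $P$ can be built from $\tilde O(M)$ examples, with $\tilde O(M)$ examples per call.*

*Proof.* Let $L=\lceil\log_2M\rceil$ and $\gamma_\ell=2^{\ell-L}c_1/\sqrt{\log M}$ for $0\le\ell\le L$, where $c_1\le\kappa$ is a small constant. Start with $a^{(0)}=0$. At level $\ell$, apply Lemma A.3 to $(\gamma_\ell,a^{(\ell)})$, and denote its quantities by $\psi_\ell,\omega_\ell,\hat z^{(\ell)}$. Let $a^{(\ell+1)}$ be the pointwise projection of $a^{(\ell)}$ onto $[\hat z^{(\ell)}-2\gamma_\ell,\hat z^{(\ell)}+2\gamma_\ell]$.

Wherever this interval contains $z^*$,

$$|a^{(\ell+1)}-z^*|\le\min\{|a^{(\ell)}-z^*|,\ 4\gamma_\ell\}.$$

Elsewhere, the integrand of $\psi_{\ell+1}$ is at most $(8\gamma_\ell)^4$. By (7), $\psi_{\ell+1}\le\psi_\ell+C\gamma_\ell^2\omega_\ell\log M$. That is,

$$\psi_{\ell+1}+\eta\le(1+C\gamma_\ell^2\log M)(\psi_\ell+\eta)+\frac{CB^2\log M}{M}.$$

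Since $\sum_\ell\gamma_\ell^2\log M\le2c_1^2$, the product of the multiplicative factors is at most $2$ for small $c_1$. Also $\psi_0\le(4\gamma_0)^4\le1/M$. It follows that $\omega_L\le C(\eta+B^2\log^2M/M)$. By (7), the procedure built at level $L$ satisfies (P1). It satisfies (P2) and (P3) by Lemma A.3. ∎

## A.3 Proof of Theorem 3.2: Upper Bound

We show that PCD reaches excess loss $C\epsilon$ when $\eta/\epsilon$ is below a small constant. Rescaling $\epsilon$ then gives the theorem.

For large $C_0$ we have $\log M\le\Lambda$. From (3), $t\ge\min\{\epsilon,N^{-1/3}\}\ge N^{-1/2}$. Hence

$$n\ge\Lambda/t\ge\Lambda/\epsilon,\qquad n^2\ge\Lambda^2N/t. \tag{15}$$

If $t<\epsilon$, then also $t\ge\Lambda^4\eta$ and $t\ge N^{-1/3}$. The latter gives $n\ge\Lambda/t^2\ge\Lambda/\epsilon^2$.

In Steps 1–3, fix a round and condition on $\hat\theta$, the construction of the probe and the matrices $W_i$. These satisfy $\frac12(\Sigma_i+\tau I)^{-1}\preceq W_i\preceq2(\Sigma_i+\tau I)^{-1}$.

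**Step 1: A small score certifies a task.** Suppose $S_i\le3$. Let $\Delta=\theta^*-\hat\theta$ and $q=\|\Delta\|_{\Sigma_i}$. On $G$, both logits lie in $[-R-1,R+1]$. Splitting $f^*-\hat f=(f^*-f_i)+(f_i-g)+(g-\hat f)$ gives

$$\kappa q^2\le\mathbb E_i[1_G(f^*-\hat f)\,\Delta\cdot x]\le\sqrt\eta\,q+\sqrt{3t}\sqrt{2q^2+8\tau B^2}+\sqrt{3\epsilon}\,q .$$

Since $\eta,t\le\epsilon$ and $t\tau B^2=\epsilon^2$, the right side is at most $C\sqrt\epsilon\,q+C\epsilon$. So $q^2\le C\epsilon$. Clipping to $[-R,R]$ cannot increase the distance to $z^*$. Therefore

$$\|z_i-z^*\|_i^2\le q^2+4R^2\mathcal D_i(G^c)\le C\epsilon. \tag{16}$$

**Step 2: Half of the scores are small.** By Lemma A.1 and Pinsker's inequality, except with probability $e^{-\Lambda}$,

$$\|\hat f-f^*\|_P^2\le2\eta+C\epsilon/\Lambda .$$

By (4), $\|u_i\|^2\le2\|f_i-g\|_i^2\le4\eta+4\|g-f^*\|_i^2$. Outside $G$ we have $|\hat f-f^*|\ge\kappa$, so $\mathcal D_i(G^c)\le\|\hat f-f^*\|_i^2/\kappa^2$. The average score of the active tasks is therefore at most

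$$C\,\frac{\eta+\|g-f^*\|_P^2}{t}+C\,\frac{\|\hat f-f^*\|_P^2}{\epsilon}.$$

If $t<\epsilon$, then (P1) and (3) bound the first term by $C/\Lambda$. If $t=\epsilon$, then $g=\hat f$. In both cases the average is at most $C(\eta/\epsilon+1/\Lambda)\le1/2$. So at least half of the active tasks have $S_i\le1$.

**Step 3: The scores are estimated accurately.** The estimator (2) is unbiased. We bound the variance of each of its three terms.

The density $\varrho$ of the $x$-marginal of $\mathcal D_i$ with respect to that of $P$ is at most $k$. Applying (P3) to $\phi\varrho$ and using $M\ge kn$,

$$\mathrm{Var}\langle\tilde g,\phi\rangle_i\le C\|\phi\|_i^2/n. \tag{17}$$

When $t=\epsilon$, both (17) and (P2) are trivial.

For the first term, fix a vector $v$ and let $\phi(x)=1_G(x)\,v^\top W_i^{1/2}x$. Conditioning on $\tilde g$ and using (P2) and (17) gives $\mathrm{Var}(v\cdot U)\le C\|\phi\|_i^2/n$. Thus

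$$\Gamma:=\mathrm{Cov}(U)\preceq\frac CnW_i^{1/2}\Sigma_iW_i^{1/2},\qquad\|\Gamma\|\le\frac Cn,\qquad\mathrm{tr}\,\Gamma\le\frac C{\tau n}.$$

Since $U$ and $U'$ are independent with mean $u_i$, (15) gives

$$\mathrm{Var}\Big(\frac{U\cdot U'}t\Big)=\frac{2u_i^\top\Gamma u_i+\mathrm{tr}(\Gamma^2)}{t^2}\le\frac{CS_i}{nt}+\frac{CN}{n^2t}\le\frac{C(1+S_i)}\Lambda .$$

The second term vanishes if $t=\epsilon$. Otherwise, condition on $\tilde g,\tilde g'$. By (P2) and independence, the expected conditional variance is at most $C/(n\epsilon^2)$. The conditional mean is $\langle\tilde g-\hat f,\tilde g'-\hat f\rangle_i/\epsilon$. Applying (17) to each copy in turn bounds its variance by

$$\frac{C\big(\mathbb E\|\tilde g'-\hat f\|_i^2+\|g-\hat f\|_i^2\big)}{n\epsilon^2}\le\frac C{n\epsilon^2}.$$

So the second term has variance at most $C/\Lambda$. The third has variance at most $\mathcal D_i(G^c)/(n\epsilon^2)\le S_i/\Lambda$.

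For large $C_0$, we conclude that $\mathrm{Var}(\hat S_i)\le(1+S_i)/100$. By Chebyshev's inequality, if $S_i\le1$ or $S_i>3$, then $\hat S_i$ falls on the wrong side of $2$ with probability at most $0.04$. The median of $\Lambda$ independent copies does so with probability at most $e^{-c\Lambda}$.

Take a union bound over tasks and rounds. With probability at least $0.99$, each round removes at least half of the active tasks, and every stored $z_i$ satisfies (16). We condition on an outcome of these rounds for which this holds.

**Step 4: Distillation.** Let $F_i(\theta)=\mathbb E_i\,\mathrm{hub}(\theta\cdot x-z_i(x))$. By (16), $F_i(\theta^*)\le C\epsilon$. All sampled losses lie in $[0,H]$.

*The model player.* A sampled loss $\ell$ is convex and satisfies $\|\nabla\ell\|^2\le2\ell$. One projected step of size $1/2$ therefore gives

$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\tfrac12\ell(\theta)+\ell(\theta^*).$$

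Sum over all steps, take expectations, and use convexity within each round:

$$\mathbb E\sum_j\langle q_j,\zeta_j\rangle\le CT_0\epsilon+2B^2/\lceil B\rceil\le CT_0\epsilon .$$

*The weight player.* Apply $e^u\le1+2u$ on $[0,1]$ to the potential $\sum_i\exp(\sum_j\zeta_{j,i}/H)$. This gives

$$\max_i\sum_j\zeta_{j,i}\le2\sum_j\langle q_j,\zeta_j\rangle+H\log k .$$

*Concentration.* Since $e^{-u}\le1-u/2$ on $[0,1]$, the variable $\exp\big(\frac1H\sum_j[\frac12F_i(\bar\theta_j)-\zeta_{j,i}]\big)$ has expectation at most $1$ for each $i$. By Jensen's inequality,

$$\mathbb E\max_i\sum_j\big[\tfrac12F_i(\bar\theta_j)-\zeta_{j,i}\big]\le H\log k .$$

These three bounds and convexity give $\mathbb E\max_iF_i(\bar\theta)\le C\epsilon$. By Markov's inequality, $\max_iF_i(\bar\theta)\le C\epsilon$ with probability at least $0.9$.

**Step 5: Excess loss and cost.** Put $u=\bar\theta\cdot x-z^*$. Then

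$$\mathcal E_i(\bar\theta)=\mathcal E_i(\theta^*)+\mathbb E_i\Big[\int_0^u\big(\sigma(z^*+v)-\sigma(z^*)\big)\,dv+(f^*-f_i)u\Big].$$

The integral is at most $\mathrm{hub}(u)$. We also have $wu\le\mathrm{hub}(u)+w^2/2$ for $|w|\le1$, and $\mathrm{hub}(u_1+u_2)\le2\,\mathrm{hub}(u_1)+2\,\mathrm{hub}(u_2)$. Hence, for all $i$,

$$\mathcal E_i(\bar\theta)\le2\eta+4F_i(\bar\theta)+2\|z_i-z^*\|_i^2\le C\epsilon .$$

Including the coupling with the actual run, the failure probability is at most $0.12$.

Each round uses $\tilde O(N+M+kn)$ examples. By (3),

$$B^2/t\le\epsilon\sqrt kN,\qquad ktN\le(\epsilon\sqrt k+\Lambda^4\eta k)N+kN^{2/3},\qquad\sqrt{N/t}\le N^{2/3}+\sqrt{N/\epsilon}.$$

Distillation uses $T_0(k+\lceil B\rceil)=\tilde O(k\sqrt N+N)$ examples. Together these give the claimed bound. All operations are matrix computations, medians, projections and gradient steps, so the running time is polynomial. ∎

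## A.4 Proofs of the Lower Bound and Proposition 3.3

The notation of this section is local. Choose $h,\lambda\in(0,1]$ with $\lambda h^2=10^5\epsilon$, and let $m=\lfloor B^2/(2h^2)\rfloor\ge5000$. Each task owns $m$ coordinates of $\mathbb R^{km}$.

A *profile* $\pi$ is a distribution of pairs $(w,b)\in[1,\infty)\times\{0,1\}$. To draw a task from $\pi$, draw independent pairs $(w_a,b_a)\sim\pi$ and independent uniform signs $\xi_a$ for its coordinates $a$. Put $Z=\sum_aw_a\ge m$ and $\vartheta_a=hb_a\xi_a$. An example is generated as follows.

- With probability $1-\lambda$, $x=0$ and $y$ is a fair coin.
- Otherwise the example is *informative*. Then $x=e_a$ with probability $w_a/Z$, and $y=1$ with probability $\sigma(\vartheta_a)$.

The vector $\vartheta$ is a Bayes-optimal specialist, and $\|\vartheta\|^2\le B^2/2$.

Call a task *cheap* if $\|\vartheta\|^2\le B^2/(2k)$, or if the zero parameter has excess loss at most $\eta$ on it. If all tasks but one are cheap, the instance is $\eta$-compatible. To see this, let $\theta^*$ copy $\vartheta$ on the exceptional task and on cheap tasks of the first kind, and let it vanish elsewhere.

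Fix a rate $\rho>0$. The *record* of coordinate $a$ is a sequence of $\mathrm{Poisson}(\rho w_a)$ independent labels at $e_a$. For a task drawn from $\pi$, the $m$ records are i.i.d. with some law $Q_\pi$.

Given the task, a uniform shuffle of the recorded examples is an i.i.d. sequence of informative examples, of length $\mathrm{Poisson}(\rho Z)$. We serve a learner's informative examples from task $i$ out of this sequence, and continue with independent examples if it runs out. Let $\mathcal A$ be the event that no such continuation is needed. If $\rho m\ge400$, Chebyshev's inequality shows that the sequence has length at least $\rho m/2$ with probability at least $0.99$.

Call a profile *hard* if $\mathbb Ew\le2$ and $\Pr(w=1,b=1)\ge1/2$.

**Lemma A.5.** *Suppose $\rho h^2\le1$, and task $i$ is drawn from a hard profile independently of the other tasks. For any learner, the probability that $\mathcal A$ holds and the output has excess loss at most $\epsilon$ on task $i$ is at most $0.02$.*

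*Proof.* Consider a coordinate with $(w_a,b_a)=(1,1)$. Its record laws under the two signs have relative entropy $\rho h\tanh(h/2)\le1/2$, and hence total variation distance at most $1/2$. We may therefore generate the record with an independent fair coin. On heads the coordinate is *erased*, meaning that its record is drawn from a law that does not depend on $\xi_a$.

Replace the output by the zero parameter outside $\mathcal A$. It then depends on task $i$ only through the records. Given the records and the set of erased coordinates, the erased signs are independent and uniform.

Let $\hat\xi_a=1$ if the predicted probability at $e_a$ is at least $1/2$, and let $\hat\xi_a=-1$ otherwise. The number of erased coordinates with $\hat\xi_a\ne\xi_a$ stochastically dominates $\mathrm{Bin}(m,1/8)$. By Chebyshev's inequality, it is at least $m/16$ with probability at least $1-28/m\ge0.99$. By Markov's inequality, $Z\le200m$ with probability at least $0.99$.

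At each such coordinate, the predicted probability is wrong by at least $\sigma(h)-1/2\ge h/5$. When both events hold, Pinsker's inequality bounds the excess loss below by

$$\frac m{16}\cdot\frac\lambda{200m}\cdot\frac{2h^2}{25}=2.5\,\epsilon.\qquad\blacksquare$$

**Lemma A.6.** *Suppose $\rho h^2\le1$ and $\rho m\ge400$. Suppose a task drawn from $\pi_0$ is cheap with probability at least $0.99$, the profile $\pi_1$ is hard, and $\mathrm{TV}(Q_{\pi_0}^m,Q_{\pi_1}^m)\le0.01$. Then $T^*\ge k\rho m/(200\lambda)$.*

*Proof.* Take a learner with a smaller budget $T$. Draw all tasks independently from $\pi_0$, conditioned on being cheap. Each request is informative with probability $\lambda$, whatever the history. So some fixed task $i$ supplies at most $\lambda T/k<\rho m/200$ informative examples in expectation. With probability at least $0.99$, it supplies at most $\rho m/2$.

Removing the conditioning on task $i$ changes this probability by at most $0.01$. The bound on the length of the recorded sequence then gives $\Pr(\mathcal A)\ge0.97$.

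Now draw task $i$ from $\pi_1$ instead. The instance is still $\eta$-compatible. The event $\mathcal A$ depends on task $i$ only through its records, so $\Pr(\mathcal A)\ge0.96$. By Lemma A.5, the learner succeeds with probability at most $0.06$. ∎

We now bound $T^*$ below by each term of Theorem 3.2. In Steps 1–3, take $\lambda=1$ and $h^2=10^5\epsilon$. In these steps $\rho m\ge400$ holds once $c_0$ is small.

**Step 1: The term $N$, and Proposition 3.3.** Take $\rho=1/h^2$, so that $\rho m\ge cN$. Draw task $i$ from the profile concentrated on $(1,1)$, and give every other task $\vartheta=0$. A learner with budget at most $\rho m/2$ has $\Pr(\mathcal A)\ge0.99$, so it fails by Lemma A.5. Hence $T^*\ge cN$.

Suppose the choice of tasks is independent of the examples and the budget is at most $k\rho m/200$. Then some fixed task $i$ receives at most $\rho m/2$ requests with probability at least $0.99$, on every instance. The same construction has $\Pr(\mathcal A)\ge0.98$, which proves Proposition 3.3.

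**Step 2: The term $k\sqrt{N/\epsilon}$.** A record of length $r$ is uniform when $b=0$. When $b=1$, averaging over the sign gives a law whose $\chi^2$-divergence from uniform is

$$\chi_r=\sum_{j\ge2,\ j\text{ even}}\binom rj\tanh^{2j}(h/2).$$

In particular, $\chi_0=\chi_1=0$ and $\chi_r\le2^rh^4$. We also use

$$\mathrm{TV}(Q_{\pi_0}^m,Q_{\pi_1}^m)\le\sqrt{m\,\chi^2(Q_{\pi_1}\|Q_{\pi_0})/2}.$$

Let $\pi_0$ be concentrated on $(1,0)$ and $\pi_1$ on $(1,1)$, and take $\rho=1/(100h^2\sqrt m)$. Averaging $\chi_r$ over the Poisson length gives

$$\chi^2(Q_{\pi_1}\|Q_{\pi_0})\le\cosh(\rho h^2)-1\le\rho^2h^4=10^{-4}/m .$$

Lemma A.6 gives $T^*\ge ck\sqrt m/h^2\ge ck\sqrt{N/\epsilon}$.

**Step 3: The term $kN^{2/3}$.** Take $\rho=(mh^4)^{-1/3}/100$. If $\rho>1/2$, then $B^2\epsilon\le C$. In that case $N^{2/3}\le C\sqrt{N/\epsilon}$, and Step 2 suffices.

Otherwise, let both profiles put mass $\rho$ on $(1/\rho,0)$. Put the remaining mass on $(1,0)$ under $\pi_0$ and on $(1,1)$ under $\pi_1$. Then $\pi_1$ is hard, and tasks from $\pi_0$ are cheap. The record length has the same law under both profiles, and it equals $r$ with probability at least $\rho/(e\,r!)$. Hence

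$$\chi^2(Q_{\pi_1}\|Q_{\pi_0})\le\sum_{r\ge2}\frac{(\rho^r/r!)^2}{\rho/(e\,r!)}\,2^rh^4\le e^3\rho^3h^4\le10^{-4}/m .$$

Lemma A.6 gives $T^*\ge ck(m/h^2)^{2/3}\ge ckN^{2/3}$.

**Step 4: The terms $\epsilon\sqrt kN$ and $\eta kN$.** Now take $h=1$ and $\lambda=10^5\epsilon$. With $1/0=\infty$, set

$$s=\min\{100\sqrt k,\ 1000\lambda/\eta\}\ge100,\qquad J=\lceil\log_2(100m)\rceil,\qquad\rho=\frac1{sJ^2}.$$

Let $w_j=sj^2$ for $1\le j\le J$, and let $\ell_1,\dots,\ell_J$ be the Lagrange basis polynomials for these nodes. They satisfy

$$|\ell_j(1)|\le\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2 .$$

Define $d_j=\ell_j(1)\,e^{\rho(w_j-1)}/w_j^2$. Since $\rho w_j\le1$, we have $|d_j|\le2e/(s^2j^4)$. Consequently,

$$\sum_j|d_j|\le\frac7{s^2},\qquad\sum_j|d_j|w_j\le\frac{10}s. \tag{18}$$

Interpolation is exact for $w\mapsto w^{r-2}$ when $2\le r\le J+1$. For these $r$,

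$$\sum_jd_j\,w_j^r\,e^{-\rho w_j}=e^{-\rho}. \tag{19}$$

Under both profiles, let $w$ take the values $1,w_1,\dots,w_J$ with probabilities proportional to $1,|d_1|,\dots,|d_J|$. The profiles differ only in $b$.

- Under $\pi_0$, $b=1$ exactly when $w=w_j$ with $d_j>0$.
- Under $\pi_1$, $b=1$ exactly when $w=1$, or $w=w_j$ with $d_j<0$.

By (18), $\pi_1$ is hard.

*Tasks from $\pi_0$ are usually cheap.* If $s=100\sqrt k$, then $\mathbb E\|\vartheta\|^2\le7m/s^2\le B^2/(200k)$. If $s=1000\lambda/\eta$, the excess loss of the zero parameter is at most $\lambda\sum_aw_ab_a/m$, which has expectation at most $10\lambda/s=\eta/100$. In either case, Markov's inequality shows that the task is cheap with probability at least $0.99$.

*The records are nearly indistinguishable.* The record length has the same law under both profiles. Records of length $0$ or $1$ are uniform whatever the value of $b$. For $2\le r\le J+1$, identity (19) says that the event "$b=1$ and the length is $r$" has the same probability under both profiles. Given $b$ and the length, the law of the labels does not depend on the profile.

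So $Q_{\pi_0}$ and $Q_{\pi_1}$ agree on all records of length at most $J+1$. All Poisson means are at most $1$, which gives

$$\mathrm{TV}(Q_{\pi_0}^m,Q_{\pi_1}^m)\le\frac m{(J+2)!}\le m2^{-J}\le0.01 .$$

If $\rho m\ge400$, Lemma A.6 gives $T^*\ge ck\rho m/\lambda$. If $\rho m<400$, the same inequality follows from Step 2, because then $k\rho m/\lambda\le k/\epsilon\le k\sqrt{N/\epsilon}$. In both cases,

$$T^*\ge\frac{c\,kB^2}{\epsilon\,s\log^2B}\ge\frac{c\,(\epsilon\sqrt k+\eta k)\,N}{\log^2B}.$$

The largest of the bounds in Steps 1–4 is at least a quarter of their sum. None of the arguments restricts the form of the output predictor. This completes the proof of Theorem 3.2. ∎
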